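\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat\phi}
\newcommand{\hG}{\hat G}

\title{The Minimax Optimal Rate of Gradient Descent with Short Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drori and Teboulle~\cite{DT} conjectured a formula for the best constant stepsize for $N$ steps of gradient descent on smooth convex functions. It was checked numerically by Grimmer, Shu, and Wang~\cite{GSW} and proved by Kim~\cite{Kim}. The resulting worst-case objective gap is $LD^2/(8N-2\log N+O(1))$. This note treats the same design problem over all schedules in the classical stepsize range $[0,2/L]$. We prove that its value is $LD^2/(8N-6+o(1))$. In particular, the logarithmic loss can be removed. Up to a vanishing total perturbation, every asymptotically optimal schedule consists of exactly two steps of size $1/L$ and $N-2$ steps of size $2/L$.
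\end{abstract}

\section{Introduction}
Consider gradient descent on an $L$-smooth convex function $f$, with a schedule $h=(h_0,\dots,h_{N-1})$ chosen in advance:
\[
x_{i+1}=x_i-\frac{h_i}{L}\nabla f(x_i),\qquad i=0,\dots,N-1.
\]
Let $\mathcal F_{L,D}$ be the collection of instances $(f,x_0)$, in any finite dimension, for which $x_0$ is within distance $D$ of a minimizer $x_\star$. We call $h$ \emph{short} if $h\in[0,2]^N$. These are the stepsizes that can never increase the objective. This note is concerned with the design problem
\begin{equation}\label{eq:design}
\inf_{h\in[0,2]^N}\ \sup_{(f,x_0)\in\mathcal F_{L,D}} f(x_N)-\inf f.
\end{equation}

The restriction of \eqref{eq:design} to constant schedules is now understood. Let $\alpha(N)\in(1,2)$ and $r(N)$ be determined by
\[
r(N)=\frac{1}{2(1+2N\alpha(N))}=\frac{(\alpha(N)-1)^{2N}}{2}.
\]
The two expressions are the errors on a Huber function and on a quadratic. Drori and Teboulle~\cite{DT} conjectured that $\alpha(N)$ is the optimal constant stepsize and has worst case $r(N)LD^2$. Grimmer, Shu, and Wang~\cite{GSW} proposed a low-rank certificate and used it to establish this rate to within $10^{-11}LD^2$ for a range of $N$ up to $20160$. Kim~\cite{Kim} then proved the exact rate of every constant stepsize in $(0,2)$, and Zhang~\cite{Zhang} proved that the low-rank certificate exists. Taking logarithms in the definition shows that
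\[
r(N)=\frac{1}{8N+2-2\log(4N)+o(1)}.
\]

Nonconstant short schedules with tight guarantees are also known. They include the increasing schedule of Teboulle and Vaisbourd~\cite{TV}, the objective-gap counterpart in~\cite{GSWcomp} of a schedule of Rotaru, Glineur, and Patrinos~\cite{RGP}, and the short members of the families composed from the empty schedule in~\cite{GSWcomp,ZJ}. All of their steps are at least $\sqrt2$. As we note after Lemma~\ref{lem:oned}, this forces a loss of order $\log N$ in the denominator. Schedules with unbounded steps behave differently: they attain the order $N^{-\log_2(1+\sqrt2)}$~\cite{AP}, which is optimal~\cite{JH}, but they give up descent.

We determine \eqref{eq:design} up to a vanishing term in the denominator, and we identify the stepsizes that an optimal schedule must use.

\begin{theorem}\label{thm:main}
As $N\to\infty$,
\[
\inf_{h\in[0,2]^N}\ \sup_{(f,x_0)\in\mathcal F_{L,D}} f(x_N)-\inf f=\frac{LD^2}{8N-6+o(1)}.
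\]
If a sequence of short schedules has this worst-case rate, then the $\ell_1$ distance between their increasing rearrangements and $(1,1,2,\dots,2)$ tends to zero.
\end{theorem}

For all large $N$, this rate is strictly better than $r(N)LD^2$ and than the rates of the other short schedules above. The gain is in the second-order term, and we make no claim about moderate $N$.

The principle of balancing a Huber function against a quadratic gives the wrong answer for \eqref{eq:design}. Those two functions are balanced by a schedule with a single step close to $1$ and all others equal to $2$, which would suggest the denominator $8N-2+o(1)$. We show that such a schedule does not even achieve $O(1/N)$. Section~\ref{sec:upper} proves that two unit steps suffice, and Section~\ref{sec:lower} proves that one does not.

\section{Preliminaries}
We normalize $L=D=1$ and write $W(h)$ for the supremum in \eqref{eq:design}. By scaling, every $1$-smooth convex instance satisfies $f(x_N)-\inf f\le W(h)\norm{x_0-x_\star}^2$. Set
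\[
\beta_i=h_i-1,\qquad T=\sum_{i=0}^{N-1}h_i,\qquad \Delta(h)=2N-T=\sum_{i=0}^{N-1}(1-\beta_i).
\]
The usual one-dimensional instances give the following bounds.

\begin{lemma}\label{lem:oned}
For every short $h$ and every $0\le k\le N$,
\[
W(h)\ge\frac{1}{8N+2-4\Delta(h)}\qquad\text{and}\qquad W(h)\ge\frac{\prod_{i\ge k}\beta_i^2}{2(1+2k)^2}.
\]
\end{lemma}
\begin{proof}
Start from $x_0=1$ on the Huber function, which equals $x^2/2$ for $|x|\le\delta$ and $\delta|x|-\delta^2/2$ otherwise. For $\delta=1/(1+2T)$, all iterates are at least $\delta$ and the final value is $\delta/2$. For $\delta=1/(1+\sum_{i<k}h_i)$, we get $x_k=\delta$, and then $x_{i+1}=-\beta_ix_i$ for $i\ge k$.
\end{proof}

If $\eta\le\beta\le1$ with $\eta>0$, then $\log\beta\ge-(1-\beta)/\eta$. Hence a schedule in $[1+\eta,2]^N$ has $W(h)\ge\frac12e^{-2\Delta(h)/\eta}$. Either $W(h)\ge1/(2\sqrt N)$, or $\Delta(h)\ge\frac\eta4\log N$ and so $1/W(h)\le8N+2-\eta\log N$. This is the logarithmic loss mentioned in the introduction.

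\paragraph{Performance estimation}
Let $(x_i,g_i,f_i)$ be indexed by $i\in\{0,\dots,N,\star\}$, with $g_\star=0$. The interpolation theorem of Taylor, Hendrickx, and Glineur~\cite{THG} states that some $1$-smooth convex $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
\[
Q_{ij}:=f_i-f_j-\ip{g_j,x_i-x_j}-\tfrac12\norm{g_i-g_j}^2\ge0\qquad\text{for all }i,j.
\]
We use a standard change of variables, which also appears in~\cite{Kim,Zhao}:
\[
G_i=\norm{g_i}^2,\qquad y_i=x_i-g_i,\qquad \phi_i=f_i-\tfrac12G_i,\qquad Q_{ij}=\phi_i-\phi_j-\ip{g_j,y_i-y_j}.
\]
A gradient step reads $x_{i+1}=y_i-\beta_ig_i=y_{i+1}+g_{i+1}$. Expanding $\norm{x_{i+1}-y_z}^2$ in these two ways gives, for every index $z$,
\begin{equation}\label{eq:step}
2\beta_iQ_{zi}+2Q_{z,i+1}=\norm{y_i-y_z}^2-\norm{y_{i+1}-y_z}^2+2h_i\phi_z-w_i,
\end{equation}
where $w_i=2\beta_i\phi_i+2\phi_{i+1}+G_{i+1}-\beta_i^2G_i$. Both sides are nonnegative when $h_i\ge1$.

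We will sum \eqref{eq:step} over intervals, often with $z$ at an endpoint. The use of iterates as comparison points comes from last-iterate analyses of subgradient methods~\cite{SZ,ZG}. Certificates supported on intervals were used for constant stepsizes by Zhao~\cite{Zhao}.

\paragraph{Steps of size two}
For a short schedule, $G_i$ is nonincreasing. Indeed, when $h_i>0$, the inequality $Q_{i,i+1}+Q_{i+1,i}\ge0$ gives $G_i-G_{i+1}\ge(2/h_i-1)\norm{g_i-g_{i+1}}^2$. Call an interval of iterate indices a \emph{run} if all steps between them equal $2$. Inside a run, put $d_i=y_i-y_{i+1}=g_i+g_{i+1}$.

\begin{lemma}\label{lem:run}
Inside a run, $f_i-f_{i+1}\ge\frac12\norm{d_i}^2$, and $\norm{d_i}$ is nonincreasing in $i$. For each fixed $j$, so is $\norm{y_i-y_{i+j}}^2+\norm{g_i-g_{i+j}}^2$.
\end{lemma}
\begin{proof}
The first claim is $Q_{i,i+1}\ge0$. The map $\mathcal R(x)=x-2\nabla f(x)$ is nonexpansive by cocoercivity of $\nabla f$. The other claims follow because $2d_i=x_i-\mathcal R^2(x_i)$ and the last quantity equals $\frac12\norm{x_i-x_{i+j}}^2+\frac12\norm{\mathcal R(x_i)-\mathcal R(x_{i+j})}^2$.
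\end{proof}

\section{A Schedule with Two Unit Steps}\label{sec:upper}
The following schedule differs from the constant $2$ in only three places.

\begin{theorem}\label{thm:upper}
Fix $0<\eps\le1/48$ and let $m=\lfloor\eps^2N\rfloor$. Define
\[
h_0=2-\eps,\qquad h_m=h_{2m}=1,\qquad h_i=2\quad\text{otherwise}.
\]
Then, as $N\to\infty$,
\[
W(h)\le\frac{1+O(N^{-11/10})}{8N-6-4\eps}.
\]
\end{theorem}

Throughout this section, $N$ is sufficiently large in terms of $\eps$, and implied constants depend only on $\eps$. Fix an instance with $x_\star=0$, $f_\star=0$, and $\norm{x_0}\le1$. Let $n=2m+1$, so that $n\le3\eps^2N\le N/8$. The intervals $[1,m]$, $[m+1,2m]$, and $[n,N]$ are runs.

We compare the trajectory with one whose gradient is constant and has squared norm $\mu$. Define
\[
\mu=\tfrac14\norm{d_{N-1}}^2,\qquad \tau_i=\sum_{l=i}^{N-1}h_l,\qquad \hp_i=\phi_i-\phi_N-\mu\tau_i,\qquad \hG_i=G_i-\mu,
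\]
and
\[
\gamma=\hG_n,\qquad S=\frac\eps2\hG_0+\sum_{i=0}^{N}\max\{\hp_i,0\}.
\]
Since $\mu\le(G_{N-1}+G_N)/2\le(G_n+G_N)/2$, we have
\begin{equation}\label{eq:gamma}
0\le G_n-G_N\le2\gamma,\qquad \hG_0\ge\dots\ge\hG_n=\gamma\ge0,\qquad \hG_N\ge-\gamma.
\end{equation}
The quantity $\gamma$ measures the oscillation that survives both unit steps. The first lemma proves the desired rate with a slack $S$ and an error of order $N\gamma$. The second shows that the slack absorbs this error up to a negligible remainder.

\begin{lemma}\label{lem:master}
We have $\hp_i\ge-(10\gamma+2\hG_0/N)$ for all $i$. Moreover,
\begin{equation}\label{eq:master}
2(2T+1)f_N+S-18N\gamma\le1\qquad\text{and}\qquad N^2\mu+S-18N\gamma\le1.
\end{equation}
\end{lemma}
\begin{proof}
Define
\begin{gather*}
\rho_i=\norm{y_i-y_N}^2-\mu\tau_i^2,\qquad A_i=\sum_{l=i}^{N-1}w_l-2\tau_i\phi_N-\mu\tau_i^2,\\
B_i=\hG_N+\sum_{l=i}^{N-1}\bigl(2h_l\hp_l+(1-\beta_l^2)\hG_l\bigr).
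\end{gather*}
Using $(\tau_l-\beta_l)^2=(\tau_{l+1}+1)^2$ and $\hp_N=0$, we obtain for $i<N$
\begin{equation}\label{eq:A}
A_i=\sum_{l=i}^{N-1}\bigl(2\beta_l\hp_l+2\hp_{l+1}+\hG_{l+1}-\beta_l^2\hG_l\bigr)=2\beta_i\hp_i-\beta_i^2\hG_i+B_{i+1}.
\end{equation}
Apply \eqref{eq:step} with $z=N$, and then sum it over steps $i,\dots,N-1$ with $z=i$. This shows that
\begin{equation}\label{eq:rho}
\rho_i-A_i\ \text{ is nonincreasing and nonnegative},\qquad \rho_i+A_i\le2\tau_i\hp_i.
\end{equation}
In particular, $A_i\le\tau_i\hp_i$.

Put $\theta=10\gamma+2\hG_0/N$. For $i\ge n$, Lemma~\ref{lem:run} gives $f_i-f_N\ge\mu\tau_i$, so $\hp_i\ge-\gamma$ by \eqref{eq:gamma}. Now let $i<n$ and suppose that $\hp_l\ge-\theta$ for all $l>i$. Every term $(1-\beta_l^2)\hG_l$ is nonnegative, so $B_{i+1}\ge-5N\gamma-4n\theta$. Hence
\[
(\tau_i-2\beta_i)\hp_i\ge B_{i+1}-\hG_0\ge-5N\gamma-\hG_0-\tfrac12N\theta=-N\theta.
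\]
As $\tau_i-2\beta_i\ge N$, the first claim follows by backward induction. Since $1-\beta_0^2\ge\eps$ and $4n\theta\le5N\gamma+24\eps^2\hG_0\le5N\gamma+\frac\eps2\hG_0$, we also get
\begin{equation}\label{eq:B0}
B_0\ge S-10N\gamma.
\end{equation}

Next, $Q_{\star0}\ge0$ gives $\norm{x_0}^2\ge\norm{y_0}^2+2\phi_0+G_0$. Summing \eqref{eq:step} with $z=\star$ therefore yields
\begin{equation}\label{eq:total}
1\ge\norm{y_N}^2+\sum_{l=0}^{N-1}w_l+2\phi_0+G_0=\norm{y_N}^2+2(T+1)\phi_N+(T+1)^2\mu+B_0.
\end{equation}
Because $\phi_N=Q_{N\star}\ge0$, this proves the second inequality in \eqref{eq:master}. For the first, the inequality $Q_{\star N}+Q_{\star,N-1}+Q_{N-1,N}\ge0$ gives
\[
2\phi_N\le\ip{d_{N-1},y_N}+G_{N-1}-G_N\le2\sqrt\mu\,\norm{y_N}+2\gamma.
\]
Thus $\norm{y_N}^2+T^2\mu\ge2T(\phi_N-\gamma)$, and \eqref{eq:total} implies $1\ge(2T+1)(2\phi_N+\mu)-2T\gamma+B_0$. Now use $2f_N\le2\phi_N+\mu+\gamma$, the bound \eqref{eq:B0}, and $4T+1\le8N$.
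\end{proof}

\begin{lemma}\label{lem:damp}
Let $K=\mu+\gamma+S/N$. Then $G_{m+1}=O(N^{2/5}K)$ and $\gamma=O(N^{-1/10}K)$.
\end{lemma}
\begin{proof}
The definition of $S$, Lemma~\ref{lem:master}, and \eqref{eq:A} give
\begin{equation}\label{eq:sizes}
G_0=O(NK),\qquad \hp_i\ge-O(K),\qquad \sum_{i=0}^N|\hp_i|=O(NK),\qquad |A_i|=O(NK).
\end{equation}
For the last bound, note that only three of the coefficients $1-\beta_l^2$ are nonzero. Since $m$ is of order $N$, some $i_0\le m$ has $|\hp_{i_0}|=O(K)$. By \eqref{eq:rho}, for every $i\ge m$,
\[
\rho_i\le\rho_{i_0}-A_{i_0}+A_i\le2\tau_{i_0}\hp_{i_0}-2A_{i_0}+A_i\le O(NK).
\]

\emph{Step 1: a lower bound on displacements.}
Let $b\in\{m,2m\}$, and let $a=b-j<b$ belong to the same run. Then $\tau_a=2j+\tau_b$, and Cauchy--Schwarz gives
\[
\frac{\norm{y_a-y_N}^2}{\tau_a}\le\frac{\norm{y_a-y_b}^2}{2j}+\frac{\norm{y_b-y_N}^2}{\tau_b}.
\]
Equivalently,
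\[
\frac{\norm{y_a-y_b}^2-4j^2\mu}{2j}\ge\frac{\rho_a-\rho_b}{\tau_a}-\frac{2j\rho_b}{\tau_a\tau_b}.
\]
By \eqref{eq:rho}, \eqref{eq:A}, and \eqref{eq:sizes}, we have $\rho_a-\rho_b\ge A_a-A_b\ge-O(jK)-G_a$. As $\tau_a,\tau_b\ge N$, we conclude that
\begin{equation}\label{eq:disp}
\norm{y_a-y_b}^2\ge4j^2\mu-O\Bigl(\frac{j^2K+jG_a}{N}\Bigr).
\end{equation}

\emph{Step 2: the end of the first run.}
Let $j=2\lceil N^{1/5}\rceil$. Consider a window $[a,b]\subseteq[1,m]$ with $b=a+j$, and give its indices the weights $(\omega_a,\dots,\omega_b)=(1,2,\dots,2,1)$. Sums over $l$ below range over this window. Summing \eqref{eq:step} with $z=a$ and with $z=b$ gives
\begin{align*}
2\sum_l\omega_lQ_{al}+\bigl(\norm{y_a-y_b}^2-4j^2\mu\bigr)&=4j\hp_a-2\sum_l\omega_l\hp_l+G_a-G_b,\\
2\sum_l\omega_lQ_{bl}-\bigl(\norm{y_a-y_b}^2-4j^2\mu\bigr)&=4j\hp_b-2\sum_l\omega_l\hp_l+G_a-G_b.
\end{align*}
Both right sides are at most $E_a:=4j(|\hp_a|+|\hp_b|)+4\sum_l|\hp_l|+G_a-G_b$. Hence
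\begin{equation}\label{eq:window}
\norm{y_a-y_b}^2\le4j^2\mu+E_a,\qquad \sum_l(Q_{al}+Q_{bl})\le E_a.
\end{equation}
By \eqref{eq:sizes}, the sum of $E_a$ over all windows is $O(jNK)$. It follows that
\begin{equation}\label{eq:band}
\sum_{i=j+1}^{m-j}\ \sum_{i'=i-j}^{i+j}Q_{ii'}=O(jNK).
\end{equation}

Since $j$ is even,
\[
g_a-g_b=d_a-d_{a+1}+\dots-d_{b-1}=\sum_l(-1)^{l-a}\omega_ly_l,
\]
and the coefficients in the last sum add to zero. Also, $Q_{lb}-Q_{la}-\ip{g_a-g_b,y_l}$ does not depend on $l$. Therefore
\[
\norm{g_a-g_b}^2=\sum_l(-1)^{l-a}\omega_l(Q_{lb}-Q_{la})\le2\sum_l(Q_{la}+Q_{lb}).
\]
Average this over $j+1\le a\le m-2j$. By \eqref{eq:window} and \eqref{eq:band}, some window satisfies
\[
\norm{y_a-y_b}^2+\norm{g_a-g_b}^2\le4j^2\mu+O(jK).
\]
Lemma~\ref{lem:run} transfers this bound to the last window $[m-j,m]$. Subtracting \eqref{eq:disp} gives $\norm{g_{m-j}-g_m}^2=O(jK)$, and so
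\begin{equation}\label{eq:drop}
G_{m-j}-G_m\le2\sqrt{G_0}\,\norm{g_{m-j}-g_m}=O(\sqrt{jN}\,K).
\end{equation}

\emph{Step 3: the first unit step.}
For $m-j\le i<m$, Lemma~\ref{lem:run} and \eqref{eq:sizes} give $\frac i2\norm{d_i}^2\le f_1-f_m=O(NK)$. Hence
\[
r:=\max_{m-j\le l\le m}\norm{y_l-y_m}=O(j\sqrt K).
\]
As $h_m=1$, we have $y_{m+1}=y_m-g_{m+1}$. For $l$ in the last window, $Q_{l,m+1}\ge0$ implies $\phi_l-\phi_{m+1}\ge G_{m+1}-r\sqrt{G_{m+1}}$. Summing \eqref{eq:step} over this window with $z=m+1$, we find
\[
4j\bigl(G_{m+1}-r\sqrt{G_{m+1}}\bigr)\le2\sum_l\omega_l(\phi_l-\phi_{m+1})\le r^2+2r\sqrt{G_{m+1}}+G_{m-j}-G_m.
\]
Together with \eqref{eq:drop}, this yields $G_{m+1}=O(j^2K+\sqrt{N/j}\,K)=O(N^{2/5}K)$.

\emph{Step 4: the second unit step.}
Let $b=2m$, and choose $a\in[m+1,3m/2]$ with $|\hp_a|=O(K)$. By Lemma~\ref{lem:run} and \eqref{eq:sizes},
\[
\tfrac12(b-1-a)\norm{d_{b-2}}^2\le f_a-f_{b-1}\le2(b-1-a)\mu+O(K)+\tfrac12G_{m+1}.
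\]
Thus
\begin{equation}\label{eq:speed}
\norm{d_{b-1}}^2\le\norm{d_{b-2}}^2\le4\mu+O(N^{-3/5}K).
\end{equation}
On the other hand, \eqref{eq:disp} for the window $[b-2,b]$ gives $\norm{d_{b-2}+d_{b-1}}^2\ge16\mu-O(N^{-3/5}K)$. By the parallelogram law, $g_{b-2}-g_b=d_{b-2}-d_{b-1}$ has squared norm $O(N^{-3/5}K)$. Consequently,
\begin{equation}\label{eq:drop2}
G_{b-1}-G_b\le G_{b-2}-G_b\le2\sqrt{G_{m+1}}\,\norm{g_{b-2}-g_b}=O(N^{-1/10}K).
\end{equation}

Finally, $y_n=y_b-g_n$. Use $Q_{b-1,n}+Q_{bn}\ge0$, followed by \eqref{eq:step} with $i=b-1$ and $z=n$:
\[
4G_n+2\ip{g_n,d_{b-1}}\le2(\phi_{b-1}+\phi_b-2\phi_n)\le\norm{d_{b-1}}^2+2\ip{g_n,d_{b-1}}+G_{b-1}-G_b.
\]
By \eqref{eq:speed} and \eqref{eq:drop2}, we obtain $G_n\le\mu+O(N^{-1/10}K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For large $N$, Lemma~\ref{lem:damp} gives $\gamma=O\bigl(N^{-1/10}(\mu+S/N)\bigr)$. Since $S\ge0$, it follows that $S-18N\gamma\ge-O(N^{9/10}\mu)$. The second inequality in \eqref{eq:master} now gives $\mu=O(N^{-2})$. The first then gives $2(2T+1)f_N\le1+O(N^{-11/10})$, and $2(2T+1)=8N-6-4\eps$.
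\end{proof}

\section{Construction of Hard Instances}\label{sec:lower}
We now show that one step near $1$ is never enough, wherever it is placed and however a bounded amount of further damping is distributed.

\begin{theorem}\label{thm:lower}
For every $p\in(0,1)$ and $M>0$, the following holds for all sufficiently large $N$. Suppose that $h\in[0,2]^N$ and that, for some index $k$,
\[
h_i>1\quad\text{for all }i\ne k\qquad\text{and}\qquad\prod_{i\ne k}(h_i-1)\ge p.
\]
Then $W(h)\ge M/N$.
\end{theorem}

Fix such $h$ and $k$, and put $P_i=\prod_{l<i}\beta_l$ for $i\le k$. Thus $1=P_0\ge\dots\ge P_k\ge p$.

Our starting point is data with $\phi_i=\ip{g_i,y_i}$. This is the form taken by the Moreau envelopes of support functions used by Ma and Chen~\cite{MC}. Like Jeong and Hong~\cite{JH}, we assemble the trajectory from orthogonal scalar sequences. We allow some interpolation inequalities to fail at first. The next lemma repairs them.

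\begin{lemma}\label{lem:repair}
Let $x_i,g_i$, for $0\le i\le N$, be vectors with $x_{i+1}=x_i-h_ig_i$. Set $y_i=x_i-g_i$, $y_\star=g_\star=0$, and $R_{ij}=\ip{g_i-g_j,y_i}$. Let $\psi_0\ge\dots\ge\psi_k=0$, and set $\psi_i=0$ for $i>k$ and for $i=\star$. If $R_{ij}\ge-|\psi_i-\psi_j|$ for all $i,j$, then
\[
\norm{g_N}^2\le2W(h)\bigl(\norm{x_0}^2+16k\psi_0/p^2\bigr).
\]
\end{lemma}
\begin{proof}
Order the indices so that $\star$ comes after $N$. Choose $\phi_i=\ip{g_i,y_i}+\psi_i$, so that $Q_{ij}=R_{ij}+\psi_i-\psi_j$. This is nonnegative unless $j<\min\{i,k\}$, in which case it is at least $-2(\psi_j-\psi_i)$.

Keep the $\phi_i$ fixed and append one coordinate for each $l=1,\dots,k$. With $r_l^2=2(\psi_{l-1}+\psi_l)/(pP_l)$, its entries are
\[
(y_i,g_i)=\begin{cases}\bigl(0,\ (-1)^iP_ir_l\bigr)&\text{if }i<l,\\[2pt] \bigl((-1)^lP_lr_l,\ 0\bigr)&\text{if }i\ge l,\text{ including }i=\star.\end{cases}
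\]
These entries obey the gradient descent recursion. They change $Q_{ij}$ only when $j<l\le i$. For $j<i':=\min\{i,k\}$, the total change is
\[
\sum_{l=j+1}^{i'}(-1)^{l-j-1}P_jP_lr_l^2=\frac{2P_j}{p}\bigl(\psi_j-(-1)^{i'-j}\psi_{i'}\bigr)\ge2(\psi_j-\psi_i).
\]
All $Q_{ij}$ are now nonnegative, so the interpolation theorem provides an instance. Its final gap is at least $\norm{g_N}^2/2$, because $Q_{N\star}\ge0$. Each new coordinate adds at most $4r_l^2\le16\psi_0/p^2$ to $\norm{x_0-x_\star}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, implied constants depend only on $p$. Let $V$ be an integer that is sufficiently large in terms of $p$ and $M$. If $|\beta_k|>1/2$, Lemma~\ref{lem:oned} gives $W(h)\ge p^2/8$. If $k<V^{4V+1}$, it gives $W(h)\ge p^2/(2(2k+3)^2)$. Either bound exceeds $M/N$ for large $N$. We may therefore assume that $|\beta_k|\le1/2$ and $k\ge V^{4V+1}$.

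We will build a trajectory in $\mathbb R^4$ that satisfies the hypothesis of Lemma~\ref{lem:repair} with
\begin{equation}\label{eq:goal}
\psi_0=O(1),\qquad\norm{x_0}^2=O(k),\qquad\norm{g_N}^2\ge p^3V/144.
\end{equation}
The lemma then gives $W(h)=\Omega(V/N)$, which proves the theorem.

For $t\in\{V,V^5,\dots,V^{4V-3}\}$, the $V$ intervals $[k-V^4t,k-t]$ have disjoint interiors. So we can choose $t$ such that the indices
\[
k_1=k-V^4t,\qquad k_2=k-V^2t,\qquad k_3=k-t\qquad\text{satisfy}\qquad P_{k_1}-P_{k_3}\le1/V.
\]
Put $c=1/\sqrt t$. Coordinate~3 below creates the oscillation that survives step $k$. Coordinates~1 and~2 raise the function values shortly before that step, which makes this possible. Coordinate~4 covers errors of constant size. Within each description, $x_i,g_i,y_i$ denote entries in that coordinate.

\emph{Coordinate 1.} Let $x_0=0$ and
\[
g_i=\begin{cases}0&\text{if }i\le k_2,\\-c/V&\text{if }k_2<i\le k_3,\\c(P_{k_3}-P_i)&\text{if }k_3<i\le k.\end{cases}
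\]
For $i>k$, let $g_i$ be the projection of $x_i$ onto $[-\lambda,\lambda]$, where $\lambda=c(P_{k_3}-P_k)$. Write $u_i$ and $v_i$ for the entries $y_i$ and $g_i$ of this coordinate. We have $(V-1/V)/c\le x_{k_3+1}\le2V/c$, and the next $t$ steps decrease $x_i$ by at most $2ct=2/c$ in total. It follows that $x_{k+1}>0$ and
\begin{equation}\label{eq:u}
u_i=0\quad(i\le k_2),\qquad 0\le cu_i\le2V\quad(i\le k),\qquad cu_i\ge V/2\quad(k_3<i\le k).
\end{equation}
For $i>k$, induction using $h_i\le2$ gives $x_i\ge-\lambda$. So either $u_i=0$, or $u_i>0$ and $v_i=\lambda$. Moreover, $v_j\le\lambda$ for every $j$.

\emph{Coordinate 2.} Given numbers $e_0,\dots,e_k$ and $b_0$, the formulas
\begin{equation}\label{eq:osc}
y_i=(-1)^ie_i,\quad g_i=(-1)^iP_ib_i\quad(i\le k),\qquad b_{i+1}=b_i-\frac{e_i+e_{i+1}}{P_{i+1}}\quad(i<k)
\end{equation}
obey the gradient descent recursion. Continue such a sequence by setting $g_i=x_i$ for $i>k$. For these later indices, $y_i=0$ and $|g_i|\le|x_{k+1}|\le|e_k|+P_k|b_k|/2$.

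For coordinate 2, take $b_0=0$ and
\[
e_i=\begin{cases}0&\text{if }i\le k_1\text{ or }i=k_2,\\-c/V^2&\text{if }k_1<i<k_2,\\cu_i/B&\text{if }k_2<i\le k,\end{cases}
\qquad\text{where }B=b_{k_2}.
\]
The sequence $b_i$ vanishes up to $k_1$ and then increases to $B\in[V^2/c,\,2V^2/(pc)]$. For $i\ge k_2$, it is nonincreasing and $0\le e_i\le2c/V$. Hence
\begin{equation}\label{eq:b}
0\le1-b_i/B\le4/(pV)\quad(k_2\le i\le k),\qquad e_k/B=O(1/V).
\end{equation}
In particular, all $b_i$ are nonnegative, and $P_ib_i$ has total variation $O(B)$.

\emph{Coordinate 3.} Let $s=\sqrt{pV}/(6t)$ and $x_0=0$. Set $g_i=0$ for $i\le k_3$, $g_i=-s$ for $k_3<i\le k$, and $g_i=x_i$ for $i>k$. Then $0\le y_i\le2st$ for $k_3<i\le k$, and $y_i=0$ otherwise. Also, $st/2\le x_{k+1}\le2st$. Thus $|g_N|\ge pst/2$, which gives the last bound in \eqref{eq:goal}.

\emph{Coordinate 4.} Use \eqref{eq:osc} and its continuation with $e'_i=H/\sqrt k$ and $b'_0=4H\sqrt k/p$. The constant $H$ will be chosen below, depending only on $p$. The resulting sequence $b'_i$ is decreasing and stays at least $b'_0/2$. So $e'_iP_ib'_i$ is decreasing and lies in $[2H^2,4H^2/p]$. This is the only coordinate in which $x_0$ is nonzero, and hence $\norm{x_0}^2=O(k)$.

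It remains to bound $R_{ij}$, which is a sum over the four coordinates. If $i>k$ or $i=\star$, only coordinate 1 can contribute, and $u_i(v_i-v_j)\ge0$. Assume from now on that $i\le k$.

\emph{The case $j>k$ or $j=\star$.} For $l\le k$, put $\kappa_l=v_l+cP_lb_l/B$. On $[k_2,k]$,
\[
\kappa_l=cP_{k_3}+c\max\{P_l-P_{k_3},0\}-cP_l(1-b_l/B)-(c/V)\mathbf 1_{\{k_2<l\le k_3\}}.
\]
By the choice of $t$ and \eqref{eq:b}, each of the last three terms has magnitude and total variation $O(c/V)$ on this interval. So for $i\ge k_2$, coordinates 1 and 2 together contribute at least
\[
u_i\Bigl(\kappa_i-\lambda-\frac{ce_k}{B}-\frac{cP_k}{2}\Bigr)\ge cu_i\Bigl(\frac{P_k}{2}-O(1/V)\Bigr)\ge\frac p4\,cu_i.
\]
For $i>k_3$, this is at least $pV/8$ by \eqref{eq:u}. It covers the contribution of coordinate 3, which is at least $-2st(s+2st)=-\frac{pV}{9}\bigl(1+\frac1{2t}\bigr)$ and vanishes when $i\le k_3$. For $i<k_2$, coordinates 1 and 3 contribute zero, and coordinate 2 contributes at least $-O(Bc/V^2)=-O(1)$. For every $i\le k$, coordinate 4 contributes at least
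\[
e'_i\bigl(P_ib'_i-e'_k-P_kb'_k/2\bigr)\ge H^2-H^2/k\ge H^2/2.
\]
Thus $R_{ij}\ge0$ once $H$ is large enough.

\emph{The case $j\le k$.} Call a family of numbers indexed by pairs $i,j\le k$ \emph{repairable} if it is bounded below by $-\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}\nu_l$ for a single sequence $\nu_0,\dots,\nu_{k-1}\ge0$ with sum $O(1)$. We check the contributions in turn.
\begin{itemize}
\item Suppose $i\ge k_2$. Coordinates 1 and 2 contribute $u_i(\kappa_i-\kappa_j)$ when $i-j$ is even, and at least this much when $i-j$ is odd. We saw that $\kappa_l$ has total variation $O(c/V)$ on $[k_2,k]$. Its decreases on $[0,k_2]$ add up to at most $c(P_{k_1}-P_{k_2})\le c/V$, because $b_l$ is nondecreasing there and vanishes up to $k_1$. Since $0\le u_i\le2V/c$, this contribution is repairable.
\item Suppose $i<k_2$. Coordinate 1 contributes zero. For even $i-j$, coordinate 2 contributes $e_i(P_ib_i-P_jb_j)$, which is repairable because $Bc/V^2=O(1)$. For odd $i-j$, it contributes at least $-O(1)$.
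\item Coordinate 3 contributes zero unless $j\le k_3<i$. In that case it contributes at least $-2s^2t\ge-1$, since $t\ge V$. This is repairable.
\item For even $i-j$, coordinate 4 contributes $e'_i(P_ib'_i-P_jb'_j)$, which is repairable. For odd $i-j$, it contributes at least $4H^2$.
\end{itemize}

The bounds for coordinates 1--3 do not involve $H$. Choose $H$ so large that $R_{ij}\ge0$ also whenever $i,j\le k$ and $i-j$ is odd. The remaining $R_{ij}$ form a repairable family, with $\nu$ the sum of the sequences above. Taking $\psi_i=\sum_{l=i}^{k-1}\nu_l$ establishes \eqref{eq:goal}.
\end{proof}

The two bounds together give the minimax rate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_N$ be the infimum of $W$ over $[0,2]^N$. Since $\eps$ in Theorem~\ref{thm:upper} can be arbitrarily small, $1/W_N\ge8N-6-o(1)$.

Now take any sequence of short schedules with $1/W(h)\ge8N-6-o(1)$. Lemma~\ref{lem:oned} gives $\Delta(h)\le2+o(1)$. Suppose that, along a subsequence, the second smallest step is at least $1+\eta$ for some fixed $\eta>0$. If $k$ indexes the smallest step, then eventually
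\[
\prod_{i\ne k}\beta_i\ge e^{-\Delta(h)/\eta}\ge e^{-3/\eta}.
\]
Theorem~\ref{thm:lower} then contradicts $W(h)=O(1/N)$.

Hence the two smallest steps are both at most $1+o(1)$, and each contributes at least $1-o(1)$ to $\Delta(h)$. As $\Delta(h)\le2+o(1)$, both steps tend to $1$, and the sum of $2-h_i$ over the other steps tends to zero. This proves the claim about rearrangements. It also gives $\Delta(h)\to2$, so $1/W(h)\le8N-6+o(1)$ by Lemma~\ref{lem:oned}. Applying this to schedules with $1/W(h)\ge1/W_N-1/N$ completes the proof.
\end{proof}

\end{document}
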